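# Selecting Voting Locations for a Near Win: Nearly Tight Conditional Bounds for Many Parties on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitzsimmons and Lev showed that in plurality elections with an unbounded number of candidates, it is NP-hard to approximate how many polling places can be opened while a preferred candidate wins, even on the line. We determine almost exactly how far this extends on the line when each rival may receive up to $\alpha$ times the preferred candidate's vote and the number of open places may fall short by a factor $\beta$. Let $n$ be the size of the election. Under the randomized Exponential Time Hypothesis, no quasi-polynomial-time algorithm achieves any $\beta$ when $\alpha$ is a small multiple of $\log n/\log\log n$. Under the same hypothesis, none achieves $\alpha\log(2\beta)=o(\log^2 n/(\log\log n)^6)$ with $\alpha\ge\log n$. Conversely, for a constant $K$, randomized quasi-polynomial time suffices whenever $\alpha\ge K\log n$ and $\alpha\log(2\beta)\ge K\log^2 n$. The second logarithm in the lower bound requires voters who can reach more than one polling place.

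## 1 Introduction

Whoever decides where ballots are cast has a say in who casts them. Fitzsimmons and Lev (2020) turned this into a control problem. Each voter will travel only a limited distance, and an election chair must open a required number of polling places while making a preferred candidate $p$ win. Along a single road the problem is easy for two candidates. With many candidates it is NP-complete, and the largest number of places that can be opened is NP-hard to approximate within any factor.

How much protection does this give? In the elections built for their NP-hardness proof, $p$ has at least half the vote of every rival at every polling place, so every selection brings $p$ within a factor of two of the lead. The proof therefore leaves open that a chair can easily tell a winnable election from one that is bound to be a rout. To examine this, we make two concessions to the chair:

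1. Each rival may finish with up to $\alpha$ times the vote of $p$. We call $\alpha$ the *slack*.
2. The number of open places may be smaller, by a factor $\beta$, than in the best selection with which $p$ really wins.

If no voter can reach two places, the chair faces a selection problem with linear scores, and a slack of $O(\log n/\log\log n)$ is enough. One might expect the same on the line, where the places a voter can reach form an interval. We show that nested intervals essentially square the slack that is needed.

Our results concern plurality elections on the line, with the number of candidates part of the input. Assuming that NP has no randomized quasi-polynomial-time algorithms, we prove that **inapproximability within any factor persists up to slack $\Omega(\log n/\log\log n)$**, and that **a winnable election cannot be told from one that $p$ must lose by a factor $\log^{2-\varepsilon}n$**. For slack above a multiple of $\log n$, we find that **the boundary of randomized quasi-polynomial time is $\alpha\log(2\beta)\approx\log^2 n$**. The last statement holds up to a factor of order $(\log\log n)^6$, under the randomized Exponential Time Hypothesis.

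## 2 Related Work

The complexity of electoral control goes back to Bartholdi, Tovey, and Trick (1992). Bulteau et al. (2015) let the chair add overlapping bundles of voters, and Eiben et al. (2020) study the choice of ballot boxes that induce districts. Our starting point is the multi-party hardness of Fitzsimmons and Lev (2020, Theorems 8 and 9), which is the case $\alpha=1$. We know of no earlier study of their problem with slack.

Without overlap, the closest problem is min-max selection: choose $k$ items so as to minimize the largest of $q$ linear costs. Kasperski, Kurpisz, and Zieliński (2013) show that every constant factor is NP-hard, and Doerr (2013) gives an $O(\log q/\log\log q)$-approximation. Our first and simplest reduction creates a rival for each small set of mutually exclusive choices. Constraints of this kind were used by Chekuri and Khanna (2004) for packing programs and by Kasperski and Zieliński (2009) for min-max network problems.

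With overlap, selections on the line can be written as paths in a directed graph that has one cost function per rival. For this robust path problem, Li, Xu, and Zhang (2024) give a quasi-polynomial-time $O(\log n\log q)$-approximation. Our algorithm adapts their method, which is related to the tree rounding of Garg, Konjevod, and Ravi (2000) and the exponential-moment analysis of Guo et al. (2022). Its case $\beta=1$ is essentially their result, and what we add is the trade-off. Lower bounds for robust paths do not carry over directly. A path must take exactly one branch at each fork it reaches, whereas a chair may abandon one region and open several alternatives in another.

Our main reduction nests copies of Label Cover in a tree. This is how Halperin and Krauthgamer (2003) obtained $\log^{2-\varepsilon}n$ hardness for Group Steiner Tree. Their problem has many covering requirements and one cost, while ours has a single counting requirement and many costs, and our soundness argument is different. We also use the complementary-sets test of Lund and Yannakakis (1994), and hashing modulo a small prime as in Fredman, Komlós, and Szemerédi (1984).

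## 3 Preliminaries

A geographic election has candidates $C$, voters $V$, and potential polling places $L$. Each voter $v$ has a location and a distance-bound $d_v\ge0$. The *reach* of $v$ is the set of places within distance $d_v$ of that location. When $S\subseteq L$ is opened, $v$ votes exactly if its reach meets $S$. Unless stated otherwise, all locations are on the real line, so every reach is an interval of consecutive places.

We use plurality, so only first choices matter. We call $v$ a *supporter* of its first choice, and write $\mathrm{sc}_c(S)$ for the number of supporters of $c$ who vote. Voters are unweighted. We put $m=|L|$ and $n=|C|+|V|+|L|$. Logarithms are to base two.

In our reductions the places are the points $1,\dots,m$. A voter at $(a+b)/2$ with bound $(b-a)/2$ has reach $\{a,\dots,b\}$, so we specify voters by their reaches. We can raise $n$ to any desired value by adding candidates without supporters, which we call *padding*.

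### 3.1 Electoral Control with Slack

The candidates other than $p$ are *rivals*. A set $S$ is *$\alpha$-winning* if $\mathrm{sc}_c(S)\le\alpha\cdot\mathrm{sc}_p(S)$ for every rival $c$. Let OPT be the largest size of a 1-winning set. The control problem of Fitzsimmons and Lev asks whether $\mathrm{OPT}\ge k$.

> **Name:** $(\alpha,\beta)$-Polling Place Control
>
> **Given:** A geographic election and a candidate $p$ for which $\mathrm{OPT}\ge1$.
>
> **Task:** Find an $\alpha$-winning set of at least $\mathrm{OPT}/\beta$ places.

Here $\alpha$ and $\beta$ are positive integer functions of $n$, computable in time polynomial in $n$. Algorithms may be randomized with bounded error. *Quasi-polynomial* means $2^{(\log n)^{O(1)}}$.

### 3.2 Hardness Assumptions

Let $N$ denote the number of clauses of a 3-CNF formula. We use two assumptions.

- **(A)** 3SAT has no randomized quasi-polynomial-time algorithm.
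- **(B)** 3SAT has no randomized $2^{o(N)}$-time algorithm.

Assumption (B) is the randomized Exponential Time Hypothesis (see Impagliazzo, Paturi, and Zane, 2001), and it implies (A). Our reductions are deterministic and start from the following problem.

> **Name:** Label Cover
>
> **Given:** A bipartite graph with sides $U$ and $W$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_{uw}:\Sigma\to\Gamma$ for each edge $uw$.
>
> **Question:** What is the *value* of the instance, that is, the largest fraction of edges with $\pi_{uw}(\sigma(u))=\sigma(w)$ under a labeling $\sigma$ of $U$ from $\Sigma$ and of $W$ from $\Gamma$?

The PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998), applied to the regular formulas of Feige (1998), give the following.

**Fact 1.** *From a 3-CNF formula $\varphi$ and an integer $\alpha\ge2$, one can construct in time $N^{O(\log\alpha)}$ a Label Cover instance that has value $1$ if $\varphi$ is satisfiable and value at most $1/(4\alpha^2)$ otherwise. The graph is simple and regular on each side, with degrees at least two. The degrees and alphabet sizes are $\alpha^{O(1)}$.*

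For such an instance we write $s=|U|$ and $I=U\times\Sigma$.

## 4 Lower Bounds for Many Parties

We begin with small slack, where it is hard to find even one acceptable selection.

**Theorem 2.** *Assume (A). There is a constant $c>0$ such that, for $\alpha=\lfloor c\log n/\log\log n\rfloor$, no quasi-polynomial-time algorithm distinguishes elections on the line with $\mathrm{OPT}\ge1$ from those with no nonempty $\alpha$-winning set.*

**Proof.** Take the instance of Fact 1 and build the following election.

- The places are the elements of $I$, ordered so that each set $\{u\}\times\Sigma$ is consecutive.
- For each $u\in U$, one supporter of $p$ has reach $\{u\}\times\Sigma$.
- For each $w\in W$, consider every set $Q$ of at most $\alpha+1$ places $(u,a)$, with $u$ adjacent to $w$, whose projections $\pi_{uw}(a)$ are pairwise distinct. Create a rival for $(w,Q)$ who has $s$ supporters with distance-bound $0$ at each place of $Q$.

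Suppose that $\sigma$ satisfies all edges, and open the places $(u,\sigma(u))$. Then $p$ gets $s$ votes. Each $Q$ contains at most one open place, so $p$ is a winner.

Conversely, let $S$ be nonempty and $\alpha$-winning. Some singleton $Q$ gives a rival $s$ votes, so at least $s/\alpha$ vertices of $U$ have an open place. Label each of them by one of its open places. Since $p$ has at most $s$ votes, no $Q$ of size $\alpha+1$ is entirely open. The labeled neighbors of each $w$ thus have at most $\alpha$ different projections, and we give $w$ the most frequent one. This satisfies at least a $1/\alpha^2$ fraction of the edges, so $\varphi$ is satisfiable.

The construction has size $N^{O(\log\alpha)}\alpha^{O(\alpha)}$. Set $\log n=\lceil\log^2N\rceil$ and take $\alpha$ as in the statement. For small enough $c$ and large $N$ the size is at most $n$, and we pad it to $n$. A distinguishing algorithm would now contradict (A). ∎

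This construction spends a factor exponential in $\alpha$ on its rivals, so it cannot get past logarithmic slack. Our main result reduces the exponent to about $\sqrt\alpha$.

**Theorem 3.** *Given a 3-CNF formula $\varphi$ and integers $\alpha\ge2$ and $1\le J\le\alpha$, one can construct in time*
$$N^{O(\sqrt{\alpha J}\,\log^2\alpha)}$$
*an election on the line and an integer $k\ge1$ with the following properties.*

1. *If $\varphi$ is satisfiable, some set of $k$ places is 1-winning.*
2. *If $\varphi$ is unsatisfiable, every $\alpha$-winning set has at most $k/2^J$ places.*

The idea is easiest to see for $J=1$. The places are the leaves of a tree, and a rival is described by one short seed per level. A selection that comes from a satisfying assignment gives exactly one vote to every rival. If $\varphi$ is unsatisfiable, the effect of the next seed on a rival's prospective vote is a signed sum of $O(\alpha)$ terms. A short seed cannot make all the signs favorable, but it can gain one standard deviation, which is a factor $1+\Omega(1/\sqrt\alpha)$. Over $O(\sqrt\alpha\log\alpha)$ levels these gains multiply to more than $\alpha$.

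**Proof.** We first construct the signs.

**Lemma 4.** *For every nonempty finite set $X$ there is a family $\mathcal H$ of $(\alpha\log(2|X|))^{O(J)}$ functions $X\to\{-1,1\}$, including the constant $1$, with the following property. For each $\Delta\in\mathbb R^X$ with at most $2\alpha$ nonzero entries, some $h\in\mathcal H$ satisfies*
$$\langle h,\Delta\rangle\ \ge\ \tfrac12\sqrt{J/\alpha}\;\|\Delta\|_1 .$$
*The family can be listed in time polynomial in $|X|$ and the stated size bound.*

**Proof.** Identify $X$ with $\{0,\dots,|X|-1\}$. Choose a power of two $M$, polynomial in $\alpha\log(2|X|)$, such that more than $2\alpha^2\log|X|$ primes lie below $M$. A member of $\mathcal H$ is specified by

- a prime $q<M$,
- a partition of $\{0,\dots,M-1\}$ into $J$ possibly empty intervals, and
- for each interval, a row of the $M\times M$ Sylvester–Hadamard matrix or the negative of such a row.

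Its value at $x$ is entry $x\bmod q$ of the signed row chosen for the interval containing $x\bmod q$. There are at most $M(M+1)^J(2M)^J$ members, and the all-ones row gives the constant function.

The product of the pairwise differences within the support of $\Delta$ has at most $2\alpha^2\log|X|$ prime factors. So for some $q$, the elements of the support have distinct residues. Choose the intervals so that each contains at most $\lceil2\alpha/J\rceil\le4\alpha/J$ of these residues.

Let $z\in\mathbb R^M$ be the part of $\Delta$ sent to one interval. By orthogonality, the mean of $\langle\text{row},z\rangle^2$ over all rows is $\|z\|_2^2$. Some signed row therefore has inner product with $z$ at least $\|z\|_2\ge\frac12\sqrt{J/\alpha}\,\|z\|_1$. Summing over the intervals proves the lemma. ∎

Take the Label Cover instance of Fact 1, and set
$$\eta=\tfrac14\sqrt{J/\alpha},\qquad D=\lceil\log(2\alpha)/\eta\rceil .$$
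Our gadget is the tree whose nodes are the words over $I$ of length at most $D$. We write $x(u,a)$ for the word $x$ followed by the letter $(u,a)$. Let $\mathcal H$ be the family of Lemma 4 for $X=I^{<D}\times\Gamma$.

A *test* is a triple $(w,u,u')$ in which $u$ and $u'$ are distinct neighbors of $w\in W$. By regularity, in a uniformly random test each of $u$ and $u'$ is uniform on $U$. A *seed* $r$ is a test together with a function $h\in\mathcal H$. For a set $A$ of words of a common length less than $D$, define
$$
\begin{aligned}
A\cdot r={}&\{x(u,a): x\in A,\ a\in\Sigma,\ h(x,\pi_{uw}(a))=1\}\\
&\cup\ \{x(u',a): x\in A,\ a\in\Sigma,\ h(x,\pi_{u'w}(a))=-1\}.
\end{aligned}
$$
A *probe of depth $t$*, for $0\le t\le D$, is a set obtained by applying $t$ seeds in succession to the set containing only the empty word.

**Lemma 5.** *If $\varphi$ is satisfiable, there is a set $I^*\subseteq I$ of $s$ letters such that every probe contains exactly one word over $I^*$. If $\varphi$ is unsatisfiable, and $Y\subseteq I^D$ is such that every probe contains at most $\alpha$ prefixes of words of $Y$, then $|Y|\le s^D/2$.*

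**Proof.** Let $\sigma$ satisfy every edge, and put $I^*=\{(u,\sigma(u)):u\in U\}$. Suppose that $x$ is the only word over $I^*$ in $A$. The only such words that could lie in $A\cdot r$ are $x(u,\sigma(u))$ and $x(u',\sigma(u'))$. The first does so exactly if $h(x,\sigma(w))=1$, and the second exactly if $h(x,\sigma(w))=-1$. The first statement follows by induction.

Now let $\varphi$ be unsatisfiable and let $Y$ be as stated. For a word $x$ of length $t$, put
$$f(x)=\frac{|\{y\in Y:\ x\text{ is a prefix of }y\}|}{s^{D-t}},$$
and let $f(A)=\sum_{x\in A}f(x)$. We will show that every probe $A$ of depth less than $D$ has a seed $r$ with
$$f(A\cdot r)\ge(1+\eta)f(A).\tag{1}$$

For $u\in U$, let $A_u=\{x(u,a):x\in A,\ a\in\Sigma\}$. Since $\sum_{i\in I}f(xi)=s\,f(x)$, the mean of $f(A_u)$ over $u$ is $f(A)$. Moreover, $A_u=A\cdot r$ for any seed $r$ whose first neighbor is $u$ and whose function is the constant $1$. If some $u$ has $f(A_u)\ge2f(A)$, then (1) holds. So assume that $f(A_u)<2f(A)$ for all $u$.

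Each $A_u$ is a probe, so $f$ is positive on at most $\alpha$ of its words. In particular, the list
$$\Lambda(u)=\{a\in\Sigma:\ f(x(u,a))>0\text{ for some }x\in A\}$$
has at most $\alpha$ labels. Call a test *matched* if $\pi_{uw}(\Lambda(u))$ and $\pi_{u'w}(\Lambda(u'))$ intersect, and let $\kappa$ be the fraction of matched tests.

We claim that $\kappa\le1/4$. Label each $u$ independently with a uniform element of $\Lambda(u)$, or arbitrarily if the list is empty. Label each $w$ with the projection of the label of a random neighbor $u'$. A random edge $uw$ is certainly satisfied if $u'=u$. Conditioned on $u'\ne u$, the triple $(w,u,u')$ is a uniform test, and the edge is satisfied with probability at least $\kappa/\alpha^2$. Thus $\kappa/\alpha^2\le1/(4\alpha^2)$, as claimed.

For a test $(w,u,u')$, define $F,F'\in\mathbb R^X$ by
$$F(x,b)=\sum_{a:\,\pi_{uw}(a)=b}f(x(u,a)),\qquad F'(x,b)=\sum_{a:\,\pi_{u'w}(a)=b}f(x(u',a))$$
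for $x\in A$, and by zero for $x\notin A$. Each vector has at most $\alpha$ nonzero entries. If $r$ consists of this test and a function $h$, then
$$f(A\cdot r)=\frac{f(A_u)+f(A_{u'})}2+\frac{\langle h,F-F'\rangle}2.\tag{2}$$
For an unmatched test, $F$ and $F'$ have disjoint supports, so $\|F-F'\|_1=f(A_u)+f(A_{u'})$. The latter sum has mean $2f(A)$ over all tests and never exceeds $4f(A)$. Hence, over a uniform test,
$$\mathbb E\,\|F-F'\|_1\ \ge\ 2f(A)-4\kappa f(A)\ \ge\ f(A).$$
For each test, choose $h$ by Lemma 4 with $\Delta=F-F'$. The mean of (2) over all tests is then at least $f(A)+\frac14\sqrt{J/\alpha}\,f(A)$. This proves (1).

Finally, suppose that $|Y|>s^D/2$. The probe of depth $0$ then has $f>1/2$. Applying (1) $D$ times gives a probe $A$ of depth $D$ with
$$|A\cap Y|=f(A)>\tfrac12(1+\eta)^D\ge\tfrac12\,2^{\eta D}\ge\alpha,$$
which contradicts the assumption on $Y$. ∎

We obtain the election by stacking $J$ layers of gadgets.

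- The places are the words in $I^{JD}$, in lexicographic order. The places with a given prefix form an interval.
- The candidate $p$ has one supporter, who reaches every place.
- There is a rival $c_{z,A}$ for each word $z$ of length $0,D,\dots,(J-1)D$ and each probe $A$.
- For each $x\in A$, one supporter of $c_{z,A}$ reaches exactly the places with prefix $zx$.
- The target is $k=s^{JD}$.

Suppose that $\varphi$ is satisfiable, and open the $k$ places that are words over $I^*$. By Lemma 5 each rival gets at most one vote, so $p$ is a winner.

Suppose that $\varphi$ is unsatisfiable, and let $S$ be $\alpha$-winning. Every rival then gets at most $\alpha$ votes. For $z$ as above, let $Y_z$ consist of those $y\in I^D$ for which $zy$ is a prefix of an open place. The score of $c_{z,A}$ is the number of words of $A$ that are prefixes of words of $Y_z$. Lemma 5 gives $|Y_z|\le s^D/2$ for every $z$. Multiplying over the layers gives $|S|\le(s^D/2)^J=k/2^J$.

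It remains to bound the size. There are $N^{O(\log\alpha)}$ letters and tests. Since $\log|X|=O(D\log\alpha\log N)$ and $D=\alpha^{O(1)}$, we have $|\mathcal H|\le(\alpha\log N)^{O(J)}\le N^{O(J\log\alpha)}$. The numbers of places, probes, rivals, and voters, and the time to list them, are therefore $N^{O(JD\log\alpha)}$. As $J\le\alpha$, we have $JD=O(\sqrt{\alpha J}\log\alpha)$, which gives the stated bound. ∎

**Inapproximability.** We now express Theorem 3 in terms of the size of the election.

**Theorem 6.** *Let $\alpha\ge\log n$. There is no quasi-polynomial-time algorithm for $(\alpha,\beta)$-Polling Place Control on the line in either of the following cases.*

1. *Assumption (A) holds, and $\alpha\log(2\beta)\le(\log n)^{2-\varepsilon}$ for a constant $\varepsilon>0$ and all large $n$.*
2. *Assumption (B) holds, and $\alpha\log(2\beta)=o\big(\log^2n/(\log\log n)^6\big)$.*

**Proof.** Suppose that an algorithm runs in time $2^{(\log n)^d}$, where $d\ge1$. Given a large formula $\varphi$, set $\log n=\lceil(\log N)^{3/\varepsilon}\rceil$ in the first case and $\log n=\lceil N^{1/(2d)}\rceil$ in the second.

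Apply Theorem 3 with $\alpha=\alpha(n)$ and $J=\lfloor\log(2\beta(n))\rfloor$. The hypotheses give $J\le\log n\le\alpha\le\log^2n$. The logarithm of the construction time is
$$O\big(\sqrt{\alpha J}\,(\log\log n)^2\log N\big),$$
which is $o(\log n)$ in both cases. Pad the election to size $n$ and run the algorithm for its allotted time.

Since $2^J>\beta$, a satisfiable formula leads to an $\alpha$-winning set of more than $k/2^J$ places. For an unsatisfiable formula no such set exists. This decides 3SAT in quasi-polynomial time in the first case and in time $2^{O(\sqrt N)}$ in the second. ∎

With $\beta=1$, the proof gives a gap version of the original decision problem. Under (A), it is hard to tell whether $p$ can win with $k$ places, or trails by a factor of $\log^{2-\varepsilon}n$ under every selection of at least $k$ places.

### 4.1 Restricting Distance-Bounds and Overlap

Our voters have widely varying distance-bounds. In the plane this variation is unnecessary.

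**Observation 7.** *Theorems 2, 3, and 6 also hold in the Euclidean plane when all voters have the same distance-bound.*

**Proof.** Move place $i$ to $(i,i^2)$. The reach $\{a,\dots,b\}$ consists of the places below the line that meets this parabola at the abscissas $a-\frac12$ and $b+\frac12$. Every place is at distance at least $\delta=1/(12m)$ from this line, and at most $2m^2$ from the first intersection point.

Take the disk of radius $R=48m^5$ that touches the line from below at that point. A place below the line has squared distance at most $R^2-2R\delta+4m^4\le(R-\delta/2)^2$ from the center. A place above the line has distance at least $R+\delta$. Put the voter at a rational point within $\delta/4$ of the center, with distance-bound $R$. Its reach is unchanged. ∎

Overlap, however, cannot be dispensed with. The next observation is the usual rounding argument for min-max selection (compare Doerr, 2013).

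**Observation 8.** *If every voter reaches at most one place, then $(\alpha,1)$-Polling Place Control has a randomized polynomial-time algorithm for some $\alpha=O(\log n/\log\log n)$.*

**Proof.** Guess the size $k$ of an optimal set and its score $P$ for $p$. Delete each place at which some candidate has more than $P$ supporters. If $P=0$, open all remaining places.

Otherwise, scores are linear in the selection. Find a fractional selection of size $k$ that gives $p$ exactly $P$ votes and each rival at most $P$. The method of Srinivasan (2001) samples exactly $k$ places with these marginals, in such a way that the Chernoff bounds hold for nonnegative weighted sums. Thus $p$ gets at least $P/2$ votes with probability at least $1-e^{-1/8}$. With probability at least $1-1/n$, every rival gets $O(P\log n/\log\log n)$ votes. Repeating the sampling gives bounded error. ∎

## 5 A Nearly Matching Algorithm

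We now show that only the $\log\log n$ factors in the second case of Theorem 6 can be improved.

**Theorem 9.** *There is a constant $K$ such that $(\alpha,\beta)$-Polling Place Control on the line has a randomized $n^{O(\log n)}$-time algorithm whenever $\alpha\ge K\log n$ and $\alpha\log(2\beta)\ge K\log^2n$.*

**Proof.** We may assume that $n$ is large. We try every value of $k=\mathrm{OPT}$ and of the score $P$ of $p$ under an optimal set $S^*$, and return the largest $\alpha$-winning set found. Since we can repeat, it suffices to succeed with probability $\Omega(1/n)$ for the correct values.

Delete each place that is reached by more than $P$ supporters of a single rival. The set $S^*$ survives. If $P=0$, open all remaining places. Otherwise assume $P\ge1$, and ignore voters whose reach is now empty.

*The decision tree.* Halve the sequence of places recursively into *blocks*, down to single places. This gives $H=O(\log n)$ levels. The *home* of an interval is the smallest block containing it. The *state* of a set $S$ in a block $B$ records

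- the first and last places of $S\cap B$, if there are any,
- the number $|S\cap B|$, and
- the number of supporters of $p$ whose reach lies in $B$ and meets $S$.

A *split* of $B$ is a pair of states for its two halves. If $B$ is a single place, a split is instead the decision to open or close it. An interval with a nonsingleton home $B$ is a suffix of the left half together with a prefix of the right half. A split therefore determines which intervals with home $B$ are hit, and so it determines the state of $B$.

Form a tree in which state nodes and split nodes alternate. The children of a state node are the splits that produce that state. The children of a split node are its two states, if it has any. The root is a state node whose children are all splits of the top block that give $k$ places and $P$ votes for $p$. The tree has $n^{O(\log n)}$ nodes.

A *plan* starts at the root and takes one child of each state node it reaches and all children of each split node it reaches. By induction from the leaves, plans correspond to sets of $k$ places that give $p$ exactly $P$ votes.

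*The linear program.* For a split node $e$ and a rival $c$, let $z_c(e)$ be $1/P$ times the number of supporters of $c$ whose reach has the block of $e$ as its home and is hit according to $e$. We seek nonnegative values $x$ on the nodes, with value $1$ at the root. The value of a state node must be the sum of its children's values, and each child of a split node must have its parent's value. For every split node $e$ and rival $c$, we also require
$$\sum_{e'}z_c(e')\,x_{e'}\le x_e,\tag{3}$$
where $e'$ ranges over the split nodes in the subtree of $e$, including $e$. The plan of $S^*$ shows that this program is feasible.

Given a solution, draw a plan by choosing the child of each reached state node with probability proportional to its value. Each node $e$ is reached with probability $x_e$. Call the resulting set of places a *sample*. To *thin* a sample with parameter $\rho\in(0,1]$, keep each block independently with probability $\rho$, and close every place that lies in some block that is not kept.

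**Lemma 10.** *Let $0<\theta_0\le\dots\le\theta_H\le1$ satisfy $\theta_j\ge\rho\,\theta_{j-1}(1+\theta_{j-1})$ for $1\le j\le H$. For a thinned sample $S$ and every rival $c$,*
$$\mathbb E\,2^{\theta_0\,\mathrm{sc}_c(S)/P}\le2 .$$

**Proof.** Condition on reaching a node $g$ with $x_g>0$. Let $Z_g$ be the sum of $z_c(e)$ over the reached split nodes $e$ in its subtree for which all blocks on the path from $g$ to $e$, inclusive, are kept. Let $\mu_g$ be the mean of this sum when every block is kept. By (3), $\mu_g\le1$. If a voter votes after thinning, then the home of its reach and all larger blocks containing it were kept. Hence $\mathrm{sc}_c(S)\le P\,Z_{\rm root}$.

We show by induction that $\mathbb E(1+\theta_0)^{Z_g}\le1+\theta_j\mu_g$ whenever the block of $g$ and its subblocks occupy at most $j$ levels. For a state node, this follows by averaging over its children.

For a split node $e$ whose block is kept, the contributions of its children are independent. The expectation is then at most
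$$(1+\theta_0)^{z_c(e)}\prod_{g\text{ child of }e}(1+\theta_{j-1}\mu_g)\ \le\ \exp(\theta_{j-1}\mu_e)\ \le\ 1+\theta_{j-1}(1+\theta_{j-1})\mu_e .$$
The last step uses $\exp(t)\le1+t+t^2$ on $[0,1]$ and $\mu_e\le1$. If the block is not kept, then $Z_e=0$. Averaging these two cases completes the induction. The lemma follows because $2^{\theta_0}\le1+\theta_0$. ∎

Without thinning we may take $\theta_j=1/(H+1-j)$, so a sample satisfies
$$\mathbb E\,2^{\mathrm{sc}_c(S)/((H+1)P)}\le2.\tag{4}$$
By Markov's inequality and a union bound, a sample is $4(H+1)\log n$-winning with probability at least $1-2/n^3$. It has $k$ places, so we are done if $\alpha\ge4(H+1)\log n$.

For smaller slack we will thin the sample. Thinning also removes votes for $p$, so we secure those separately.

**Lemma 11.** *With probability $\Omega(1)$, we can find a set $S_1$ that is $O(\log n)$-winning and has $\mathrm{sc}_p(S_1)\ge P/8$.*

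**Proof.** Let $y_v$ be the probability that voter $v$ votes under a sample. These probabilities sum to $P$ over the supporters of $p$, and to at most $P$ over those of any rival. The probability that a sample hits any given interval can be read off from $x$ at its home. Put $\gamma=\lceil\log n\rceil$, and call $v$ *light* if $y_v\le1/\gamma$.

Suppose first that the light supporters of $p$ contribute at least $P/2$ to the sum. Let $S_1$ be the union of $\gamma$ independent samples. A light voter now votes with probability at least $\gamma y_v/2$. So $\mathrm{sc}_p(S_1)$ has mean at least $\gamma P/4$. It never exceeds $\gamma P$, and is therefore at least $\gamma P/8$ with probability at least $1/8$. By (4) and independence, all rivals get at most $5\gamma(H+1)P$ votes with probability at least $1-n^{-3}$. This settles the first case.

Otherwise, at least $P/2$ supporters of $p$ are not light. Call an interval *likely* if a sample hits it with probability at least $1/(3\gamma)$. Choose a maximal family $\mathcal Q$ of pairwise disjoint, inclusion-minimal likely intervals.

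An interval containing no member of $\mathcal Q$ consists of at most two proper subintervals of members and one interval disjoint from all members. None of these three parts is likely, so the interval is hit with probability less than $1/\gamma$. Thus the reach of every voter who is not light contains a member of $\mathcal Q$.

Independently for each $Q\in\mathcal Q$, draw samples until one hits $Q$, and put its first place in $Q$ into $S_1$. This takes at most $3\gamma$ draws per member in expectation, and it ensures $\mathrm{sc}_p(S_1)\ge P/2$.

Fix a rival. At most $3\gamma P$ of its supporters have a reach containing a member of $\mathcal Q$. Any other supporter $v$ has a reach meeting at most two members, and reaches the place chosen in either one with probability at most $3\gamma y_v$. Let $T_Q$ count these other supporters who reach the place chosen in $Q$. The $T_Q$ are independent, lie in $[0,P]$ by the initial deletions, and have total mean at most $6\gamma P$. By the Chernoff bound, their sum is $O(P\log n)$ with probability at least $1-n^{-3}$. A union bound over the rivals finishes the proof. ∎

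Now set $\theta=64\log n/\alpha$, which is at most $1$ if $K\ge64$. Let $S_2$ be an independent sample thinned with $\rho=1/(1+\theta)$. Lemma 10, with every $\theta_j$ equal to $\theta$, shows that with probability at least $1-2/n^3$ every rival satisfies
$$\mathrm{sc}_c(S_2)\le\frac{4P\log n}{\theta}=\frac{\alpha P}{16}.$$
The mean $\nu$ of $|S_2|$ is at least $k\exp(-\theta H)$. Since $|S_2|\le m$, we have $|S_2|>\nu-1$ with probability at least $1/(m+1)\ge1/n$. Both events, and the conclusion of Lemma 11, therefore hold together with probability $\Omega(1/n)$.

In that case, consider $S_1\cup S_2$. It gives each rival at most $(O(\log n)+\alpha/2)\,\mathrm{sc}_p(S_1)$ votes, so it is $\alpha$-winning if $K$ is large. As $S_1$ is nonempty, its size is at least
$$\max(1,\nu-1)\ \ge\ \nu/2\ \ge\ k\cdot2^{-1-O(\log^2n/\alpha)}.$$
We are in the case $\alpha=O(\log^2n)$, and $\log\beta\ge K\log^2n/\alpha-1$. For large $K$ the size is thus at least $k/\beta$. ∎

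## 6 Discussion and Future Work

We measured how much of the hardness of multi-party polling place control on the line remains when the chair only has to come close to winning. Under the randomized Exponential Time Hypothesis, quasi-polynomial-time algorithms face three regimes. Up to slack about $\log n$, the number of places cannot be approximated at all. From there to about $\log^2 n$, the best factor $\beta$ has $\log(2\beta)$ of order about $\log^2n/\alpha$. Beyond that, no places need to be lost. Each "about" hides powers of $\log\log n$.

The most immediate open question is whether Theorem 9 can be achieved in polynomial time. Another is to close the $\log\log n$ gaps, or to base the $\log^{2-\varepsilon}n$ lower bound on $\mathrm P\ne\mathrm{NP}$ alone. Finally, our lower bounds hold in the plane but our algorithm uses the order of the line. We do not know whether the plane requires still more slack.
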